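# On the Hardness of Approximating Least Core Concepts for Min-Cost Spanning Tree Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faigle, Kern and Paulusma proved that computing an element of the $f$-least core of a minimum cost spanning tree game is NP-hard if the priority function $f$ satisfies a feasibility condition. We remove this condition. The problem is NP-hard for every positive, efficiently computable priority function that depends only on the size and the cost of a coalition. Suppose, in addition, that doubling both size and cost lowers the priority by at most a constant factor, as is the case for the classical least core. Then every constant approximation ratio is NP-hard to achieve, and the Exponential Time Hypothesis gives a lower bound of $\Omega(\log n/\log\log n)$ for $n$ players. All hardness results hold for metric lengths.

## 1. Introduction

The study of minimum spanning trees as cooperative games goes back to Bird [1976]. A core allocation of such a game is easy to find (Granot and Huberman [1981]). However, testing core membership is coNP-hard (Faigle *et al.* [1997]), and computing the nucleolus is NP-hard (Faigle *et al.* [1998]). Faigle, Kern and Paulusma [2000] extended the last result to a class of weighted least cores. In this note we strengthen their theorem in two respects: we drop its main hypothesis, and we prove hardness of approximation.

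A *minimum cost spanning tree game* (MCST-game) has a set $N$ of $n\ge2$ players, a supply node $s$, and non-negative lengths on the edges of the complete graph on $N\cup\{s\}$. The cost $c(S)$ of a coalition $S\subseteq N$ is the length of a minimum spanning tree (MST) on $S\cup\{s\}$. We write $x(S)=\sum_{i\in S}x_i$, and call $x\in\mathbb R^N$ an *allocation* if $x(N)=c(N)$. The *excess* of $S$ is $e(S,x)=c(S)-x(S)$. The *core* consists of the allocations without negative excess. It contains *Bird's allocation*, which roots an MST at $s$ and charges each player the edge to its parent.

Given a *priority function* $f:2^N\to\mathbb R_{\ge0}$, the *$f$-least core* is the set of allocations that are optimal for

$$
(P_f)\qquad \max\ \epsilon\quad\text{s.t.}\quad e(S,x)\ge\epsilon f(S)\ \ (\emptyset\ne S\subsetneq N),\qquad x(N)=c(N).
$$

If $f$ is positive on some proper non-empty coalition, the optimum $\epsilon_f$ is finite and non-negative. For $\rho\ge1$, a *$\rho$-approximate solution* is either an allocation $x$ for which $(x,\epsilon_f/\rho)$ is feasible, or a number between $\epsilon_f/\rho$ and $\epsilon_f$. Our lower bounds apply to both kinds of output.

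Following Faigle, Kern and Paulusma, we consider priorities $f(S)=\varphi(|S|,c(S))$ for a fixed function $\varphi\ge0$. We call $f$ *admissible* if:

- **(F1)** There is a size $k_1\ge1$ with $\varphi(k_1,\gamma)>0$ for all $\gamma>0$.
- **(F2)** Given positive integers $k,\gamma,d$, a rational number between $\varphi(k,\gamma)$ and $(1+1/d)\varphi(k,\gamma)$ can be computed in time polynomial in $k$, $d$ and $\log\gamma$.

Both conditions follow from their standing assumptions of positivity and polynomial-time computability. We call $f$ *doubling* if moreover:

- **(F3)** There is a constant $\kappa>0$ with $\varphi(2k,2\gamma)\ge\kappa\varphi(k,\gamma)$ for all positive integers $k,\gamma$.

All functions $|S|^ac(S)^b$ with rational $a,b$ are doubling. They include the priorities $1$, $c(S)$ and $|S|$, which underlie the nucleolus, the nucleon and the per-capita nucleolus.

The theorem of Faigle, Kern and Paulusma concerns exact solutions. It requires $f$ to be *feasible*, which means that on their cover graphs the optimum of $(P_f)$ is given by a specific formula that identifies minimum covers. They leave three cases open: $f(S)=e^{-|S|}$, $f(S)=1/|S|$, and the function that equals $1$ on a prescribed set of singletons and $0$ elsewhere. We prove the following.

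- For every admissible $f$, computing a $(1+1/n)$-approximate solution is NP-hard (Theorem 3.1). This settles the complexity of the $f$-least core in all three open cases.
- For every doubling $f$, each constant ratio is NP-hard to achieve. Under the Exponential Time Hypothesis (ETH), the best polynomial-time ratio is $\Omega(\log n/\log\log n)$ (Theorem 3.2).

Later work has treated related questions. Zou *et al.* [2023] deduce from the theorem of Faigle, Kern and Paulusma that maximizing shareable costs is NP-hard. Gangam *et al.* [2024] prove NP-hardness for leximin and leximax core allocations. Dvořák *et al.* [2026] study core membership on restricted graphs. We know of no earlier inapproximability result for the least core of MCST-games.

Our source of hardness is a gap for covering terminals by a rooted tree. Its recursive design is due to Halperin and Krauthgamer [2003], whose reduction is randomized; see also Grandoni *et al.* [2019]. We prove the deterministic version that we need, reusing random bits along expander edges as in Impagliazzo *et al.* [1994]. Stronger lower bounds for directed Steiner problems appear in the recent preprints [18, 19], which we do not use. Our contribution is the passage from such a gap to the $f$-least core for arbitrary admissible $f$.

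Section 2 constructs the gap instances and their networks. Section 3 proves the two theorems. Section 4 gives two algorithms that show the limits of our hypotheses, and closes with open problems.

## 2. Cover Systems and Their Networks

A *cover system* consists of an acyclic digraph on a set $U$ with a root $g\in U$, and a non-empty set $W$ of *terminals*. Each $u\in U$ *covers* a subset of $W$ and has an integer weight $0\le\ell(u)\le q$, where

$$q=|U|+|W|+1 .$$

A set $B\subseteq U$ is *rooted* if $g\in B$ and every node of $B$ is reachable from $g$ within $B$. Let $\Gamma(B)$ be the set of terminals covered by $B$. The system is

- *sparse* if $\ell(B)\ge|B|+|\Gamma(B)|+1$ for every rooted $B$;
- *$H$-dense* if $\ell(B)\le|\Gamma(B)|/H$ for some rooted $B$ with $\Gamma(B)\ne\emptyset$.

We use two known results.

**(A)** There are a rational $\delta_0>0$ and a polynomial-time map $\Phi\mapsto\Phi'$ on 3-CNF formulas with the following property. If $\Phi$ is satisfiable, so is $\Phi'$. Otherwise every assignment violates at least a $\delta_0$-fraction of the clauses of $\Phi'$. This is the PCP theorem (Arora *et al.* [1998]).

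**(B)** For $0<\eta\le1/2$ there is an integer $d\le\eta^{-O(1)}$ with the following property. For every finite non-empty set $Y$ one can list, in time polynomial in $|Y|$ and $1/\eta$, a multiset of $d|Y|$ pairs from $Y\times Y$ such that a random pair has uniform coordinates and, for all $E_0,E_1\subseteq Y$, lies in $E_0\times E_1$ with probability at least $|E_0||E_1|/|Y|^2-\eta$. To see this, take the arcs of a power of a constant-degree expander on $Y$ (Dinur [2007, Section 2]) and apply the expander mixing lemma (Hoory *et al.* [2006]).

**Lemma 2.1.** *Given a 3-CNF formula $\Phi$ and an integer $H\ge2$, one can construct in time $(|\Phi|H)^{O(H)}$ a cover system that is $H$-dense if $\Phi$ is satisfiable and sparse otherwise.*

**Proof:** We first pass to an exact cover problem by the standard one-in-three gadget (cf. Schaefer [1978]). For each clause $a\vee b\vee c$ of $\Phi'$, take four new symbols $t_1,\dots,t_4$ and six *checks*

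$$\{\bar a,t_1,t_2\},\quad\{b,t_2,t_3\},\quad\{\bar c,t_3,t_4\},\quad\{a,\bar a\},\quad\{b,\bar b\},\quad\{c,\bar c\}.$$

An assignment satisfies the clause if and only if its true literals, together with suitable new symbols, meet each of these checks exactly once. Let $X$ be the set of all checks, with repetitions kept distinct. Number the literals and new symbols $1,\dots,m$, and let $A_j\subseteq X$ be the set of checks containing $j$. With $\delta=\delta_0/6$ we obtain:

- **(X1)** If $\Phi$ is satisfiable, some subfamily $(A_j)_{j\in J}$ partitions $X$.
- **(X2)** Otherwise, for every $J$, at least $\delta|X|$ checks fail to lie in exactly one $A_j$ with $j\in J$.

Put $K=\lceil1+4096/\delta\rceil$, $h=KH$, $\eta=(h+1)^{-2}$ and $r=\lceil\log_2m\rceil$. Let $W_0$ have one element. For $1\le i\le h$, let $W_i$ consist of all tuples $w=(\xi,\chi,w^0,w^1)$ in which $\xi\in X$, $\chi\in\{0,1\}^r$, and $(w^0,w^1)$ is an entry of the list (B) for $W_{i-1}$.

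Let $\chi(j)$ be the inner product modulo $2$ of $\chi$ with the binary expansion of $j-1$. For random $\chi$ and $j\ne j'$, we have $\chi(j)\ne\chi(j')$ with probability $1/2$.

Words of length $i$ over $\{1,\dots,m\}$ cover elements of $W_i$ as follows. The empty word covers $W_0$. The word $ju$ covers $(\xi,\chi,w^0,w^1)$ if $\xi\in A_j$ and $u$ covers $w^{\chi(j)}$. Set $\pi(j)=|A_j|/|X|$, and let $\pi(u)$ be the product of $\pi(j)$ over the letters of $u$.

Consider a prefix-closed set $B$ of words of length at most $i$. Let $\pi(B)=\sum_{u\in B}\pi(u)$, and let $p(B)$ be the fraction of $W_i$ covered by the words of length $i$ in $B$. For $i\ge1$ put $B_j=\{u:ju\in B\}$. If $B\neq\emptyset$, then

$$\pi(B)=1+\sum_j\pi(j)\pi(B_j).\tag{2.1}$$

Define $F(t)=t+t^2/32$ and $\delta_1=\delta/512$. In the next two claims, $\Phi$ is unsatisfiable.

**Claim (1):** *For $i\ge1$, $p=p(B)$ and $p_j=p(B_j)$,*
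$$\sum_j\pi(j)F(p_j)\ge F(p)+\delta_1p^2-\eta .$$

We may assume $p>0$. Fix $\xi\in X$ and put

$$I=\{j:\xi\in A_j\},\qquad y=\sum_{j\in I}p_j,\qquad\omega=y^2-\sum_{j\in I}p_j^2 .$$

Let $P$ be the probability that a random element of $W_i$ with first entry $\xi$ is covered by $B$. The union bound gives $P\le y$. We show that

$$\sum_{j\in I}F(p_j)+\eta\ \ge\ F(P)+\frac{\min(\omega,1)}{32}.\tag{2.2}$$

If $y>2$, this follows from $F(P)\le33/32$. Suppose $y\le2$. A fixed $\chi$ splits $I$ into two classes, with $p_j$-sums $y_0$ and $y_1$. The sets $B_j$ of class $\nu$ together cover at most a fraction $y'_\nu=\min(1,y_\nu)$ of $W_{i-1}$, and $y'_\nu\ge y_\nu/2$. The function $a+b-ab$ is monotone on $[0,1]^2$. Hence, by (B), the covering probability given $\xi$ and $\chi$ is at most

$$y'_0+y'_1-y'_0y'_1+\eta\ \le\ y-y_0y_1/4+\eta .$$

The mean of $y_0y_1$ over $\chi$ is $\omega/4$, so $P\le y-\omega/16+\eta$. Together with $P^2\le y^2$, this gives (2.2).

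The mean of $P$ over $\xi$ is $p$. Averaging (2.2) therefore yields

$$\sum_j\pi(j)F(p_j)+\eta\ \ge\ F(p)+\frac1{32}\,\mathbb E_\xi\big[(P-p)^2+\min(\omega,1)\big].$$

Apply (X2) to $J=\{j:p_j\ge p/2\}$, and consider a check $\xi$ with $|I\cap J|\ne1$.

- If $|I\cap J|\ge2$, then $\omega\ge p^2/2$.
- If $I\cap J=\emptyset$ and $P\le3p/4$, then $(P-p)^2\ge p^2/16$.
- If $I\cap J=\emptyset$ and $P>3p/4$, then $\omega\ge y(y-p/2)\ge3p^2/16$.

In each case the bracket is at least $p^2/16$. This proves the claim.

**Claim (2):** *$\pi(B)\ge D_iF(p(B))$ for $0\le i\le h$, where $D_i=\delta_1(i+1)^2/8$.*

This is clear if $B=\emptyset$ or $i=0$. Otherwise we use (2.1), induction, Claim (1) and $\eta D_{i-1}\le1/2$:

$$
\pi(B)\ \ge\ D_{i-1}F(p)+\tfrac12+\delta_1D_{i-1}p^2\ \ge\ D_{i-1}F(p)+p\sqrt{2\delta_1D_{i-1}}\ =\ D_{i-1}F(p)+\tfrac12\delta_1ip .
$$

Since $D_i-D_{i-1}\le3\delta_1i/8$ and $F(p)\le33p/32$, the claim follows.

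Now let $U$ be the set of words of length at most $h$, with arcs $u\to uj$ and the empty word as root. Let $W=W_h$. Only words of length $h$ cover terminals. Put

$$\ell(u)=\min\{q,\ 2+\lceil\pi(u)|W|/D_h\rceil\}.$$

The rooted sets are the non-empty prefix-closed sets. As $|W|=(|X|2^rd)^h$, the time bound holds.

Suppose $\Phi$ is unsatisfiable, and let $B$ be rooted. If a node of $B$ has weight $q$, then $\ell(B)\ge q\ge|B|+|\Gamma(B)|+1$. Otherwise Claim (2) gives $\ell(B)\ge2|B|+|\Gamma(B)|$. So the system is sparse.

Suppose $\Phi$ is satisfiable. Take $J$ from (X1), and let $B$ consist of the words in $U$ with all letters in $J$. By induction on the length, $B$ covers $W$ and $\pi(B)=h+1$. Also $3|U|\le6m^h\le(6m)^h/h\le|W|/h$. Hence

$$\ell(B)\le3|U|+\frac{(h+1)|W|}{D_h}\le\frac{K|W|}{h}=\frac{|W|}{H}.\qquad\diamond$$

By a *network* we mean a connected graph $G$, not necessarily complete, on $s$ and a set of players, with non-negative integer lengths. A non-empty coalition $S$ is *connected* if $S\cup\{s\}$ induces a connected subgraph. For connected $S$ we define $c_G(S)$ and $e_G(S,x)$ as before. An allocation is *stable* if no connected coalition has negative excess.

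We associate a network $G$ with any cover system. As in Faigle *et al.* [1997], the supply is reached through a guardian, here $g$, and a Steiner node $z$ is used to connect the other players cheaply. In our version $z$ is also adjacent to the supply.

The $q$ players are $N_0=U\cup W\cup\{z\}$. Give the nodes of $U$ the *heights* $1,\dots,|U|$ in a topological order, give all terminals height $|U|+1$, and give $z$ height $0$. Let $a(v)$ be $q$ times the height of $v$. The edges are:

- $sz$, of length $0$, and $zv$, of length $a(v)$, for all $v\in U\cup W$;
- $sg$, of length $a(g)+\ell(g)$;
- $uv$, of length $a(v)+\ell(v)$, for each arc $u\to v$;
- $uw$, of length $a(w)$, whenever $u$ covers $w$.

All lengths are at most $q^2$. Every edge at a player $v$ has length at least $a(v)$. Hence $c_G(S)\ge a(S)$ for connected $S$, with equality if $z\in S$. Define an allocation $x^*$ by

$$x^*_z=1-q,\qquad x^*_v=a(v)+1\quad(v\ne z).$$

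**Lemma 2.2.**

*(i) If the system is sparse, then $e_G(S,x^*)\ge1$ for every connected $S\ne N_0$.*

*(ii) If it is $H$-dense with $H\ge 2$, then some connected $S$ has $e_G(S,x^*)\le-1$. Moreover, every stable allocation $x$ has $e_G(N_0\setminus\{w\},x)\le1/H$ for some $w\in W$.*

**Proof:** (i) If $z\in S$, the excess is $q-|S|\ge1$. Otherwise it is $c_G(S)-a(S)-|S|$. Root an MST for $S$ at $s$. If some player $v$ has a parent of greater height, its parent edge has length at least $a(v)+q$, so the excess is at least $q-|S|\geq 1$. If no player does, then $B=S\cap U$ is rooted, $S\cap W\subseteq\Gamma(B)$, and $c_G(S)-a(S)=\ell(B)$. Sparseness gives the bound.

(ii) Let $B$ witness density, and put $S=B\cup\Gamma(B)$. Then $c_G(S)\le a(S)+\ell(B)$, so $e_G(S,x^*)\le\ell(B)-|S|\le-1$. For stable $x$ and $v\ne z$ we have $e_G(N_0\setminus\{v\},x)=x_v-a(v)\ge0$. The sum of these numbers over $v\in S$ is at most $\ell(B)\le|\Gamma(B)|/H$. So one of the terminals in $\Gamma(B)$ contributes at most $1/H$. $\diamond$

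## 3. The $f$-Least Core for Admissible Priority Functions

Fix an admissible function $\varphi$ and an integer $\alpha\ge1$. We first search for a size and a cost at which $k^\alpha\varphi(k,\gamma)$ is almost locally maximal. We then build a game whose decisive coalitions have exactly this size and cost.

Let $Q\ge k_1$, $R$ and $1/\lambda$ be positive integers. A *neighbor* of a pair $(k^*,\gamma^*)$ is a pair of positive integers $(k,\gamma)$ with $k\le Q$ and $|\gamma/k-\gamma^*/k^*|\le R$. A *peak* is a pair of positive integers $(k^*,\gamma^*)$ such that $k^*\le Q$, $\gamma^*\ge2Rk^*$, $\varphi^*:=\varphi(k^*,\gamma^*)>0$, and

$$\varphi(k,\gamma)\le(1+\lambda)(k^*/k)^\alpha\varphi^*\quad\text{for all neighbors }(k,\gamma).\tag{3.1}$$

**Lemma 3.1.** *A peak can be found in time polynomial in $Q$, $R$ and $1/\lambda$, with $\gamma^*$ bounded by such a polynomial.*

**Proof:** By (F2) we can compute rationals $\psi(k,\gamma)$ between $k^\alpha\varphi(k,\gamma)$ and $(1+\lambda/3)k^\alpha\varphi(k,\gamma)$. Let $L$ be an integer to be chosen below. Start at $(k_1,k_1(L+3)R)$, where $\psi>0$. As long as some neighbor has a $\psi$-value more than $1+\lambda/3$ times the current one, move to it. Each pair has at most $Q(2QR+1)$ neighbors.

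During the first $L$ moves, $\gamma/k$ stays in $[3R,(2L+3)R]$. Hence the positive $\psi$-values encountered lie in $[2^{-\Lambda},2^\Lambda]$, where $\Lambda$ is polynomial in $Q$, $1/\lambda$, $\log R$ and $\log L$. At most $6\Lambda/\lambda$ of these moves can therefore take place. We can choose $L$ polynomially bounded with $L>6\Lambda/\lambda$, and then the search stops in fewer than $L$ moves. The final pair satisfies (3.1), since $(1+\lambda/3)^2\le1+\lambda$. $\diamond$

Let $Z$ be a positive integer, put $R=6ZQ^{\alpha+1}$, and fix a peak. A *test* consists of:

- a network $G_1$ with player set $N_1$, an allocation $x^1$, and a number $t>0$, such that $t$, $\sum_i|x^1_i|$ and all lengths are at most $Z$;
- integers $b_i\ge1$ and $0\le r_i<k^*$ for $i\in N_1$, with $b(N_1)\le Q+1$ and $r_i=0$ whenever $b_i=1$;
- a non-empty list $\mathcal C$ of connected coalitions $C\neq N_1$, all with $b(C)=k^*$ and with the same value $\gamma_0=c_{G_1}(C)+r(C)$, where $\gamma_0\equiv\gamma^*\pmod{k^*}$.

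**Lemma 3.2.** *From a test one can construct in polynomial time an MCST-game with $n=b(N_1)$ players and metric integer lengths at most $2\gamma^*$. From any $\rho$-approximate solution of $(P_f)$ for this game one can compute a number $\tau$ such that:*

*(i) some stable allocation $\bar x$ of $G_1$ has $e_{G_1}(C,\bar x)\ge\tau$ for all $C\in\mathcal C$;*

*(ii) if $e_{G_1}(S,x^1)\ge t\,(k^*/b(S))^\alpha$ for all connected $S\ne N_1$, then $\tau\ge t/((1+\lambda)^2\rho)$.*

**Proof:** Attach $b_i-1$ new *pendant* players to each $i\in N_1$. If there are any, one of their edges has length $r_i$ and the others have length $0$. Call the resulting network $G_2$. For $S\subseteq N_1$, let $\hat S$ consist of $S$ and all its pendants. Give every missing edge length $R$, and let $c^\circ$ be the resulting cost function. All lengths now lie in $[0,R]$. Thus $c^\circ$ agrees with $c_{G_2}$ on coalitions connected in $G_2$, and is at least $R$ on all other non-empty coalitions.

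Finally add the integer $\mu=(\gamma^*-\gamma_0)/k^*$ to every length. As $\gamma_0\le k^*R$, we have $\mu\ge R$. The lengths lie in $[\mu,2\mu]$ and are therefore metric. The final cost function is $c(S)=c^\circ(S)+\mu|S|$. For $C\in\mathcal C$, the coalition $\hat C$ has size $k^*$, cost $\gamma^*$ and priority $\varphi^*$.

All ratios $c(S)/|S|$, including $\gamma^*/k^*$, lie in $[\mu,\mu+R]$. So (3.1) gives

$$f(S)\le(1+\lambda)(k^*/|S|)^\alpha\varphi^*\qquad(\emptyset\ne S\subsetneq N).\tag{3.2}$$

Subtracting $\mu$ from every coordinate maps allocations of $c$ to allocations of $c^\circ$ and preserves excesses. We may therefore calculate excesses in $c^\circ$.

If the approximate solution is an allocation $x$, put $\tau=\min_{C\in\mathcal C}e(\hat C,x)$. If it is a number, multiply it by a rational in $[\varphi^*/(1+\lambda),\varphi^*]$ to obtain $\tau$, and let $x$ be any $f$-least core element. In both cases $x$ is in the core, and

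$$\frac{\epsilon_f\varphi^*}{(1+\lambda)\rho}\le\tau\le\min_{C\in\mathcal C}e(\hat C,x).\tag{3.3}$$

Viewing $x$ as an allocation of $c^\circ$, let $\bar x_i$ be the total payment of $i$ and its pendants, minus $r_i$. Then $e_{G_1}(S,\bar x)=e(\hat S,x)$ for all connected $S$. This proves (i).

For (ii), put $P=ZQ^\alpha$. Define an allocation $\hat x$ of $c^\circ$ by charging each pendant its edge length plus $P$, and each $i\in N_1$ the amount $x^1_i-(b_i-1)P$. We show that

$$e(S,\hat x)\ge t\,(k^*/|S|)^\alpha\qquad(\emptyset\ne S\subsetneq N).\tag{3.4}$$

The right-hand side is at most $P$. If $S$ is not connected in $G_2$, then

$$e(S,\hat x)\ge R-Z-(Q+1)Q-(Q+1)P\ge P.$$

If $S$ is connected in $G_2$, then $S_1=S\cap N_1$ is connected in $G_1$ and $S\subseteq\hat S_1$. Furthermore,

$$e(S,\hat x)=e_{G_1}(S_1,x^1)+P\,|\hat S_1\setminus S| ,$$

and the first term is non-negative. So the excess is at least $P$ unless $S=\hat S_1$, in which case (3.4) is the hypothesis of (ii).

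By (3.2) and (3.4), $\epsilon_f\varphi^*\ge t/(1+\lambda)$. Now (3.3) gives (ii). $\diamond$

From now on, a cover system with its network $G$ is given, and $Z=4q^4$. The next two lemmas treat large and small peaks.

**Lemma 3.3.** *If $k^*\ge3q$, there is a test with $n=k^*+1$ for which $\tau\ge3^{-\alpha}/(4\rho)$ if the system is sparse, and $\tau\le1/H$ if it is $H$-dense with $H\ge2$.*

**Proof:** Take $G_1=G$, $x^1=x^*$, $t=3^{-\alpha}$ and $\mathcal C=\{N_0\setminus\{w\}:w\in W\}$. Put $b_v=1$ for $v\ne z,g$. Split $k^*-q+3$ as evenly as possible between $b_z$ and $b_g$, so that both are at least $k^*/3$. All coalitions in $\mathcal C$ then have $b(C)=k^*$, and they have equal cost. Choose $r_z$ to satisfy the congruence, and set all other $r_v$ to $0$.

Every connected $S$ contains $z$ or $g$, so $t(k^*/b(S))^\alpha\le1$. The assertions follow from Lemmas 2.2 and 3.2, as $\lambda\le1$. $\diamond$

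For small peaks we encode the question whether $x^*$ is stable by upper bounds on individual payments. Gangam *et al.* [2024] likewise derive the hardness of minimizing the largest payment from core membership. Put

$$M=2q^3,\qquad\theta=\frac1{4q},\qquad t_0=M+q-2\theta,\qquad\beta=12q^4 .$$

Note that $t_0\le3q^3=\beta\theta$.

**Lemma 3.4.** *Let $\alpha=1$ and $k^*(q+\beta(q+1))\le Q$. There is a test with $n\ge12q^5$ for which $\tau\ge t_0/((1+\lambda)^2\rho)$ if the system is sparse, and $\tau\le t_0-2\theta$ if it is $H$-dense with $H\ge2$.*

**Proof:** To obtain $G_1$, turn the supply of $G$ into a player $o$, and join $o$ to a new supply $s$ by an edge of length $0$. For each $i\in N_0$ add a player $i'$, the *sponsor* of $i$, and three edges:

- $si$ and $ii'$, both of length $M$;
- $si'$, of length $M+x^*_i+q$.

We have $1\le x^*_i+q\le q^2+1$, and the edges of $G$ are shorter than $M$. Hence $c_{G_1}(N_1)=c_G(N_0)+qM$, and

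$$x^1_o=-q\theta,\qquad x^1_i=-q+2\theta,\qquad x^1_{i'}=M+x^*_i+q-\theta\qquad(i\in N_0)$$

defines an allocation. Let $t=t_0$, and let $\mathcal C$ consist of the singletons $\{i\}$ with $i\in N_0$. For these players put $b_i=k^*$ and $r_i=(\gamma^*-M)\bmod k^*$. For all other players put $b_v=\beta k^*$ and $r_v=0$. These data form a test with $n\ge\beta q$.

**Claim (1):** *If the system is sparse, every connected $S\ne N_1$ has $e_{G_1}(S,x^1)\ge\theta$, and $e_{G_1}(S,x^1)\ge t_0$ if $S\subseteq N_0$.*

Root an MST for $S$ at $s$. Let each player *contribute* the length of its parent edge minus its payment, so that the contributions sum to the excess. Players of $N_0\cup\{o\}$ contribute non-negative amounts. A sponsor $i'$ contributes $\theta$ if its parent is $s$, and $-(x^*_i+q-\theta)$ if its parent is $i$.

Suppose some $i\in N_0$ has parent $s$ or $i'$. This is always so when $S\subseteq N_0$. Then $i$ contributes $t_0$. The excess is thus at least $t_0$ if $S\subseteq N_0$, and at least $t_0-q(q^2+1)\ge\theta$ in general.

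Suppose there is no such $i$. If $o\notin S$, then $S$ consists of sponsors, and the excess is $\theta|S|$. If $o\in S$, then $S_0=S\cap N_0$ is empty or connected in $G$. Let $l_i$ be the length of the parent edge of $i\in S_0$. By Lemma 2.2(i), $\sum_{i\in S_0}l_i\ge x^*(S_0)$.

For $i\in S_0$, the players $i$ and $i'$ together contribute at least $l_i-x^*_i-\theta$. This bound increases by at least $\theta$ if $i'\notin S$. The player $o$ contributes at least $q\theta$, and the remaining sponsors contribute positive amounts. Therefore

$$e_{G_1}(S,x^1)\ge\theta(q-|S_0|)+\theta\,|\{i\in S_0:i'\notin S\}|\ge\theta,$$

because $S\ne N_1$. This proves the claim.

A coalition within $N_0$ has $b(S)\ge k^*$. Any other coalition has $b(S)\ge\beta k^*$, and $\theta\ge t_0/\beta$. So Lemma 3.2(ii) applies and gives the first assertion.

**Claim (2):** *If the system is $H$-dense, every stable allocation $\bar x$ of $G_1$ has $e_{G_1}(\{i\},\bar x)\le t_0-2\theta$ for some $i\in N_0$.*

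By Lemma 2.2(ii), some $S_0$ that is connected in $G$ has $c_G(S_0)\le x^*(S_0)-1$. Put $\sigma=q+\max_{i\in N_0}\bar x_i$. Apply stability to the coalition formed by $o$, $S_0$ and the sponsors of $S_0$, and to each remaining sponsor alone. Each remaining player of $N_0$ pays at most $\sigma-q$. We get

$$
\begin{aligned}
c_G(N_0)+qM=\bar x(N_1)&\le c_G(S_0)+M|S_0|+\sum_{i\in N_0\setminus S_0}(M+x^*_i+\sigma)\\
&\le c_G(N_0)-1+qM+\sigma|N_0\setminus S_0| .
\end{aligned}
$$

Hence $\sigma\ge1/q$. The smallest excess of a singleton in $N_0$ is $M+q-\sigma\le t_0-2\theta$, as claimed.

Lemma 3.2(i) now gives the second assertion. $\diamond$

We can now state the main results. Both hold for metric integer lengths that are bounded by a polynomial in $n$.

**Theorem 3.1.** *For every admissible priority function $f$, computing a $(1+1/n)$-approximate solution of $(P_f)$ for MCST-games is NP-hard. In particular, computing an element of the $f$-least core is NP-hard.*

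**Proof:** Apply Lemma 2.1 to $\Phi$ with $H=48$. Compute a peak for

$$\alpha=1,\qquad\lambda=\frac1{12q^5},\qquad Q=3q(q+\beta(q+1))+k_1 .$$

If $k^*\ge3q$, use Lemma 3.3. Since $\rho\le2$, we have $\tau\ge1/24$ if $\Phi$ is unsatisfiable, and $\tau\le1/48$ otherwise.

If $k^*<3q$, use Lemma 3.4. Here $\rho\le1+\lambda$, and $q\ge3$. If $\Phi$ is unsatisfiable, then

$$\tau\ge t_0(1-3\lambda)\ge t_0-\frac3{4q^2}\ge t_0-\theta .$$

Otherwise $\tau\le t_0-2\theta$.

In both cases $\tau$ decides $\Phi$. The construction takes polynomial time, and $n\ge q$. By Lemmas 3.1 and 3.2, the lengths are polynomial in $n$. $\diamond$

The reduction needs $\tau$ only up to an inverse polynomial error. It therefore also applies when, as for $f(S)=e^{-|S|}$, least core elements are delivered to finite precision.

**Theorem 3.2.** *Let $f$ be a doubling priority function, and consider $(P_f)$ for MCST-games.*

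*(i) For every constant $\rho\ge1$, computing a $\rho$-approximate solution is NP-hard.*

*(ii) For every $0<\zeta<1$, no quasi-polynomial-time algorithm has ratio $(\log n)^{1-\zeta}$, unless all problems in NP can be solved in deterministic quasi-polynomial time.*

*(iii) Under ETH, there is a constant $C_f>0$ such that no polynomial-time algorithm has ratio $C_f\log n/\log\log n$ for all large $n$.*

**Proof:** Choose $\alpha$ with $2^\alpha\kappa>2$. Apply Lemma 2.1, and compute a peak for $\lambda=1$ and $Q=6q+k_1$. If $2k^*\le Q$, then (F3) and (3.1) give

$$\kappa\varphi^*\le\varphi(2k^*,2\gamma^*)\le2^{1-\alpha}\varphi^*<\kappa\varphi^*,$$

which is impossible. Hence $k^*\ge3q$, and Lemma 3.3 applies. It shows that a $\rho$-approximate solution decides $\Phi$ whenever

$$H\ge8\cdot3^\alpha\rho .\tag{3.5}$$

The reduction takes time $(|\Phi|H)^{O(H)}$, and $\log n=O(H\log(|\Phi|H))$.

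For (i), take $H$ constant.

For (ii), take $H=\lceil(\log|\Phi|)^{2/\zeta}\rceil$. The time is quasi-polynomial and $\log n=O(H^{1+\zeta/2})$. So $(\log n)^{1-\zeta}=o(H)$, and (3.5) holds for large $\Phi$.

For (iii), let $\Phi$ have $\nu$ variables and no repeated clauses, so that $|\Phi|=O(\nu^3\log\nu)$. Take $H=\lceil|\Phi|^{1/4}\rceil$. Then $\log n=O(H\log H)$, and hence $\log n/\log\log n=O(H)$. Thus (3.5) holds if $C_f$ is small enough. The total running time is $2^{o(\nu)}$, which contradicts ETH. $\diamond$

**Remark 3.1.** The reduction from cover systems takes time polynomial in $q$ and works for arbitrary acyclic digraphs. Any stronger hardness of distinguishing sparse from $H$-dense systems therefore carries over to all doubling priorities, with the constant loss in (3.5).

Suppose that $\varphi(k,\gamma)>0$ for all $k\geq 1$ and $\gamma>0$. The *$f$-nucleolus* lexicographically maximizes the non-decreasing list of the ratios $e(S,x)/f(S)$ over proper non-empty coalitions. All non-empty coalitions in our games have positive cost. So in these games the $f$-nucleolus lies in the $f$-least core, and its smallest ratio is $\epsilon_f$.

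**Corollary 3.1.** *For every positive admissible $f$, computing the $f$-nucleolus of MCST-games is NP-hard. If $f$ is also doubling, the lower bounds of Theorem 3.2 apply to approximating its smallest ratio $e(S,x)/f(S)$. This includes the nucleolus, the nucleon and the per-capita nucleolus.*

## 4. Limits of the Conditions

We return to the three open cases of Faigle, Kern and Paulusma. The function $1/|S|$ is doubling, and $e^{-|S|}$ is admissible. Suppose next that the priority is $1$ on a prescribed set of singletons and $0$ elsewhere. If all singletons are prescribed, the function is admissible with $k_1=1$, so Theorem 3.1 gives NP-hardness.

This last example also shows that (F3) cannot simply be omitted from Theorem 3.2, unless P = NP. The transfers in the following proof are modeled on the weak demand operation of Granot and Huberman [1984].

**Proposition 4.1.** *If $f(S)=0$ whenever $|S|\ge2$, and $f(\{i\})>0$ for some $i$, then a $2$-approximate allocation can be computed in polynomial time.*

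**Proof:** Root an MST $T$ at $s$. Let $T_v$ be the vertex set of the subtree at $v$, and let $a_v$ be the length of the parent edge of $v$. Every edge leaving $T_v$ has length at least $a_v$.

For a player $i$, delete $i$ from the graph and contract the components of $T-i$. Let $T^i$ be an MST of the contracted graph, rooted at the component of $s$. For each child $u$ of $i$, let $a'_u\ge a_u$ be the length of the parent edge of $T_u$ in $T^i$. Together, $T-i$ and $T^i$ form an MST for $N\setminus\{i\}$. Hence

$$m_i:=c(N)-c(N\setminus\{i\})=a_i-\sum_{u\text{ child of }i}(a'_u-a_u).$$

Let $I$ be the set of players of even depth, or the set of players of odd depth. Start with Bird's allocation, and let every child $u$ of every $i\in I$ pay $a'_u-a_u$ to $i$. The resulting allocation $x^I$ charges each $i\in I$ exactly $m_i$. We show that it is in the core.

Fix $S$. For $v\in S$, put $d_v=a'_v$ if the parent of $v$ lies in $I\setminus S$, and $d_v=a_v$ otherwise. Then $x^I(S)\le d(S)$. For $\tau\ge0$, consider the graph on $S\cup\{s\}$ formed by the edges of length at most $\tau$. Let $v\in S$ have $d_v>\tau$.

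- If the parent of $v$ is not in $I\setminus S$, the component of $v$ lies in $T_v$.
- If the parent is $i\in I\setminus S$, the component avoids $i$. As $T^i$ is an MST, the component lies in the union of $T_v$ and those descendants $T_u$ of $T_v$ in $T^i$ that have $a'_u\le\tau$.

In either case the component misses $s$, and each of its other vertices $u$ is deeper than $v$ in $T$ or has $d_u\le\tau$. So the players with $d_v>\tau$ lie in distinct components, none of which contains $s$. Every spanning tree on $S\cup\{s\}$ thus has at least as many edges longer than $\tau$ as there are such players. Integrating over $\tau$ gives $c(S)\ge d(S)\ge x^I(S)$.

Every core vector charges $i$ at least $m_i$, so $\epsilon_ff(\{i\})\le c(\{i\})-m_i$. The average of the two allocations $x^I$ lies in the core and gives each singleton $\{i\}$ an excess of at least $(c(\{i\})-m_i)/2$. $\diamond$

Theorem 3.1, in turn, does not extend to all priorities that may depend on the number of players as well.

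**Proposition 4.2.** *For $f(S)=n-|S|$, an element of the $f$-least core can be computed in polynomial time. This element is an $(n/2)$-approximate solution for the classical least core.*

**Proof:** Let $c_j$ be the minimum length of a spanning tree on $N\cup\{s\}$ in which $s$ has degree $j$. The sequence $c_1,\dots,c_n$ is convex and computable in polynomial time (Gabow and Tarjan [1984]). Put $\Delta=\min_{j\ge2}c_j-c(N)$.

Splitting the branches at $s$ of a tree attaining this minimum gives a proper non-empty $S$ with $c(S)+c(N\setminus S)\le c(N)+\Delta$. Adding the constraints for $S$ and $N\setminus S$ shows that $\epsilon_f\le\Delta/n$. It also shows that the classical least core value is at most $\Delta/2$.

If $\Delta>0$, then $c_1=c(N)$, and convexity gives $c_j\ge c(N)+(j-1)\Delta$ for all $j$. This inequality is trivial if $\Delta=0$. Shorten all edges at $s$ by $\Delta$. The cost of $N$ then drops by exactly $\Delta$, and the cost of every other non-empty coalition drops by at least $\Delta$.

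Take Bird's allocation for the new lengths. It is in the core of the new game even if some lengths are negative, since adding a constant to all lengths preserves its excesses. Add $\Delta/n$ to each coordinate. The result is an allocation $x$ of the original game with $e(S,x)\ge(n-|S|)\Delta/n$ for all non-empty $S$. Both assertions follow. $\diamond$

Several questions remain open. For the classical least core, there is a wide gap between Theorem 3.2 and the ratio $n/2$. For $f(S)=e^{-|S|}$, we do not know whether a constant ratio can be achieved. Finally, one may ask which functions of $n$ and $|S|$, besides the multiples of $n-|S|$, have a tractable $f$-least core.
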